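# On the Size of the Capacity-Achieving Constellation of the Gaussian Channel with Fine Polar or Scalar Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the size of the capacity-achieving constellation of a quantized Gaussian channel are exponential in the number of quantizer bits. We show that the true growth is linear when the signal-to-noise ratio (SNR) is fixed and the thresholds are optimized together with the input. For the real channel with a $b$-bit threshold quantizer, every such optimal input has $\Theta(b)$ mass points. For the polar receiver with $b_2$ magnitude bits and a uniform phase quantizer with $b_1\ge b_2$ bits, every such input occupies $\Theta(b_2)$ rings, where a ring is an annulus of width at most $\exp(-2^{b_1/2})$. If the input is an amplitude phase shift keying (APSK) constellation with aligned phases, it has $\Theta(b_2)$ amplitude levels. The upper bounds have explicit leading constants. We also show that, for any quantizer with sufficiently fine steps, the count is bounded by the square of the dynamic range, whatever the number of levels. All results are asymptotic at fixed SNR.

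**Index Terms:** Capacity, polar quantization, ADCs, amplitude phase shift keying, support size, AWGN.

## I. Introduction

A Gaussian input is not optimal when the receiver observes the channel through an analog-to-digital converter (ADC). A finite constellation takes its place, and a basic design question is how large that constellation should be for a given number of ADC bits.

Singh, Dabeer and Madhow [2], building on Witsenhausen [3], proved that $K+1$ mass points suffice for the power-constrained real Gaussian channel with a $K$-level quantizer. They asked whether $K$ points suffice. Bernardo, Zhu and Evans studied phase quantization [4] and then polar quantization [1]. For $b_2$ magnitude bits, [1] describes the optimal input as an APSK constellation with at most $2^{b_2}$ rings. It optimizes the input and the magnitude threshold numerically for $b_2=1$ and leaves larger $b_2$ open. These cardinality bounds come from Dubins' theorem, which counts the channel outputs and makes little use of the Gaussian noise.

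More is known for unquantized channels with a peak constraint $A$. Smith [6] proved discreteness by analytic continuation, and Dytso, Yagli, Poor and Shamai [7] obtained an $O(A^2)$ bound by counting zeros. The order is now known to be $A^{4/3}$ when the average power is unconstrained or proportional to $A^2$; see [8] and its references. These arguments do not transfer directly to a quantized channel. There is no peak constraint, and optimized thresholds can lie far outside the typical signal range [5]. The optimality condition also contains the logarithms of $K$ transition probabilities, which have complex zeros.

In this paper, we determine the order of the constellation size for the jointly optimal input and thresholds, at fixed SNR and growing resolution. It is $\log K$ rather than $K$, for the number of rings in the polar channel with $b_1\ge b_2$ (Theorem 1) and for the number of mass points in the scalar channel (Theorem 2). The statements hold for every exact optimizer.

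The upper bounds are the main contribution. The lower bounds rest on a known principle: $m$-point inputs approach the Gaussian capacity exponentially fast, by Wu and Verdú [9], and no faster, by Ma, Wu and Yang [10]. We give a short version of the latter argument that also covers rings. Zero counting is taken from [7]. Our exchange of thresholds resembles arguments in source quantization [12], and the range of the optimal quantizer turns out to match the one known for minimum mean square error quantizers [11].

## II. Problem Formulation and Main Result

After scaling and removing the known channel gain, the unquantized channel is
$$Z=X+N,\qquad N\sim\mathcal N(0,I_n),\qquad \mathbb E|X|^2\le nS,$$
where $S>0$ is the SNR. We consider two receivers.

- **Polar receiver** ($n=2$). The phase of $Z$ is quantized into $M=2^{b_1}$ equal sectors, and $R=|Z|$ is quantized to $K=2^{b_2}$ levels. This is the model of [1].
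- **Scalar receiver** ($n=1$). The value $R=Z$ is quantized to $K$ levels. This is the model of [2], and it describes one rail of an I/Q receiver. There is a single sector, and all conditions on $M$ below are void.

Thresholds $t_1\le\dots\le t_{K-1}$ divide the range of $R$ into intervals, called *bins*. The *shell* of an interval is the set of $z$ for which $R$ lies in it. A *cell* is the part of a bin's shell in one sector. The output $Y$ is the cell that contains $Z$. Empty bins are ignored, and information is measured in nats.

**Definition 1.** An input distribution $F$ and a set of thresholds form an *optimal pair* if they jointly maximize $I(X;Y)$ for the given $S$, $K$ and $M$.

Optimal pairs exist. If infinite thresholds are allowed, the set of pairs is compact under weak convergence of $F$, and $I(X;Y)$ is continuous on it.

**Theorem 1.** *Fix $S>0$, let $b_1\ge b_2$, and let $b_2\to\infty$. The input of every optimal pair for the polar receiver has the following properties, uniformly in $b_1$.*

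*(a) Every ray from the origin contains at most*
$$\bar L=\left(\tfrac34(1+S)+o(1)\right)\ln K$$
*points of the support.*

*(b) The amplitudes in the support are covered by at most $\bar L$ intervals of length at most $e^{-\sqrt M}$.*

*(c) Every cover by intervals of that length uses at least $c(S)\ln K$ of them, where $c(S)>0$.*

In particular, if the input of an optimal pair is an APSK or on-off APSK constellation with aligned phases (Constellation A or B of [1]), its number $L$ of amplitude levels satisfies
$$c'(S)\,b_2\le L\le\big(0.52(1+S)+o(1)\big)\,b_2 .$$
We do not assume this form, and we do not use or re-prove the statement of [1] on the angles of the mass points.

**Theorem 2.** *Fix $S>0$ and let $K\to\infty$. The input of every optimal pair for the scalar receiver satisfies*
$$c(S)\ln K\le|\operatorname{supp}F|\le\left(\tfrac32(1+S)+o(1)\right)\ln K .$$

Section III proves both theorems. Section IV treats quantizers that are not optimized.

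## III. Counting the Optimal Mass Points: Proof of Theorems 1 and 2

Let $v=1+S$, and let $G=\mathcal N(0,SI_n)$ be the Gaussian input. The noise density is $\varphi$. The densities of $Z$ under $F$ and $G$ are $q$ and $\psi$, and the corresponding measures are $Q$ and $\Psi$. We write $\psi(r)$ for the value of $\psi$ at radius $r$. Set
$$B=\sqrt{6v\ln K},\qquad\text{so that}\qquad e^{-B^2/(2v)}=K^{-3}.$$
Positive constants $c,C$ depend only on $S$ and may change from line to line. The notation $a\preceq a'$ means $a\le B^Ca'$. Throughout, $K$ is sufficiently large and $M\ge K$.

### A. Symmetry and the Kuhn-Tucker Condition

This subsection applies to any fixed quantizer and any input $F$ that achieves its capacity $\mathsf C$.

In the polar case, average $F$ over the rotations by multiples of $2\pi/M$. By concavity, the result is still optimal. It has the same amplitude distribution, and its support contains that of $F$. We therefore assume that $F$ has this symmetry.

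Let $W_y(x)=\mathbb P(Y=y\mid X=x)$ and $p_y=Q(y)$. Define
$$d(x)=\sum_yW_y(x)\ln\frac{W_y(x)}{p_y}.$$
The Kuhn-Tucker condition [2, eq. (5)], [1, Sec. III-B] states that, for some $\mu\ge0$,
$$g(x):=d(x)-\mathsf C-\mu(|x|^2-nS)\le0\quad\text{for all }x,\tag{1}$$
with equality on the support of $F$. Our task is to count the zeros of $g$.

The power constraint gives $F(|X|^2\le2nS)\ge1/2$, so
$$q(z)\ge ce^{-|z|^2}.\tag{2}$$
In the polar case, the phase of $Z$ given $X=x$ has density at most $C(1+|x|)$. Since also $\varphi\le1$, we have for both receivers
$$\frac{W_y(x)}{p_y}\le\begin{cases}1/\inf_{z\in y}q(z),&y\text{ bounded},\\ C(1+|x|)/\pi_0,&y\text{ in a bin of probability }\pi_0.\end{cases}\tag{3}$$

Let $\eta=\frac n2\ln v-\mathsf C$ be the loss caused by quantization.

**Lemma 1.** *For every function $\hat Z$ of $Y$,*
$$D(q\|\psi)\le\eta\le\tfrac12\mathbb E_G|Z-\hat Z|^2.\tag{4}$$
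*As $\eta\to0$, $F$ converges weakly to $G$. For small $\eta$,*
$$\left|\mu-\frac1{2v}\right|\le C\sqrt\eta,\qquad F(|X|\ge r)\le C(1+r)e^{-\mu r^2}.\tag{5}$$

*Proof.* See Appendix A. ∎

Apply (4) to equally spaced thresholds covering $|R|\le B$. Let $\hat Z$ be a point of the cell if the cell is bounded, and zero otherwise. An optimal pair does at least as well as this quantizer, so it satisfies
$$\eta\le CB^2/K^2.\tag{6}$$

### B. The Value of One Threshold

We next measure the effect of adding or removing a threshold while the input is held fixed. Let $J(z)$ be the least eigenvalue of $\operatorname{Cov}(X\mid Z=z)$.

**Lemma 2.** *Let $I$ be a bin of any quantizer, and let $I'\subset I$ be an interval of finite length $\ell$. Let $U$ and $U'$ be their shells. Suppose that $q\ge q_0$ and $J\ge J_0$ on $U'$. In the polar case, suppose also that $F$ is symmetric and that $\mathbb E[|X|^2\mid Z]\le J_0M/(2\pi)$ on $U'$. Then inserting a suitable threshold in $I'$ increases $I(X;Y)$ by at least*
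$$\frac{c\,(q_0J_0\,\ell\operatorname{vol}U')^2}{\mathbb E[|X|^2;\,Z\in U]}.$$

**Lemma 3.** *An optimal pair has the following properties.*

*(a) Each unbounded bin has probability $\succeq K^{-3}$.*

*(b) All thresholds and all points of the support have modulus at most $CB$.*

*(c) Inserting one more threshold increases $I(X;Y)$ by an amount $\preceq K^{-3}$.*

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

### C. The Edge of the Optimal Quantizer and Input

Lemma 3 locates the input only up to a constant factor. Zero counting requires much more: the quantizer must be fine almost up to a radius beyond which the input cannot go.

**Proposition 1.** *For an optimal pair, every bin that meets $\{|R|<B-\frac12\}$ has length at most $e^{-\sqrt B}$. Moreover, $g(x)\le-1$ for $|x|\ge B+1$.*

*Proof.* See Appendix C. ∎

The difficulty is that (6) controls $q$ only where $\psi$ exceeds about $K^{-2}$, whereas $\psi(B)$ is of order $K^{-3}$. We close this gap by showing that $F$ and $G$ lose nearly the same amount of information on narrow cells.

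### D. Zeros of the Kuhn-Tucker Function

In the next proposition, $B$ may be any large number. The number of levels plays no role.

**Proposition 2.** *Let $F$ achieve the capacity of a quantized channel, and let $1\le h\le C\sqrt{\ln B}$. Suppose that:*

- *(H1) all thresholds have modulus at most $CB$, $\mu\le C$, and $M\ge B^4$;*
- *(H2) every bin that meets $\{|R|<B-\frac12\}$ has length at most $1/B$;*
- *(H3) $g(x)\le-1$ for $|x|\ge B+h$.*

*In the scalar case, $F$ has at most $B^2/4+B^{1+o(1)}$ mass points. In the polar case, each ray contains at most $B^2/8+B^{1+o(1)}$ points of the support, and that many intervals of length at most $e^{-M/(5B^3)}$ cover all amplitudes.*

*Proof.* See Appendix D. ∎

### E. The Lower Bound

**Proposition 3.** *If $L$ intervals of length at most $\ell$ cover the amplitudes of a capacity-achieving input, then*
$$e^{-CL}\le\ell^2+4^{L+1}\sqrt\eta .$$

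*Proof.* Choose $r_k\ge0$ in the $k$-th interval. Put $\kappa(r)=e^{-r^2/(8L)}$ and
$$f(x)=\prod_{k=1}^L\big(\kappa(|x|)-\kappa(r_k)\big)^2 .$$
The function $\kappa$ is 1-Lipschitz with values in $(0,1]$, so $\int f\,dF\le\ell^2$.

Under $G$, the variable $\kappa(|X|)$ has density at least $e^{-CL}$ on $[\frac14,\frac12]$. By the extremal property of Legendre polynomials, a monic polynomial of degree $L$ has $L^2$ norm at least $e^{-CL}$ on this interval. Hence $\int f\,dG\ge e^{-CL}$.

Now $f$ is a combination of functions $e^{-\lambda|x|^2}$ with $0\le\lambda\le\frac14$, and its coefficients have absolute sum at most $4^L$. Also
$$e^{-\lambda|x|^2}=\mathbb E\Big[(1-2\lambda)^{-n/2}e^{-\lambda|x+N|^2/(1-2\lambda)}\Big],$$
where the integrand lies in $[0,2]$. Thus $|\int f\,d(F-G)|\le2\cdot4^L\|q-\psi\|_1$. Pinsker's inequality and (4) finish the proof. ∎

We can now prove the theorems. By Lemmas 1 and 3 and Proposition 1, an optimal pair satisfies (H1)–(H3) with $h=1$. We have $B^2=6(1+S)\ln K$ and $M/(5B^3)\ge\sqrt M$, so Proposition 2 gives all the upper bounds. For the lower bounds, use Proposition 3 and (6), with $\ell=e^{-\sqrt M}$ in the polar case and $\ell=0$ in the scalar case. This gives $e^{-CL}\le5\cdot4^LK^{-1/2}$, so $L\ge c\ln K$. ∎

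## IV. Quantizers That Are Not Optimized

### A. A Bound in Terms of the Dynamic Range

**Theorem 3.** *Fix $S>0$. Consider a scalar quantizer with extreme thresholds $\pm T$, or a polar quantizer with largest threshold $T$ and $M\ge T^4$. Suppose that its bounded bins have length at most $1/T$. As $T\to\infty$, every capacity-achieving input satisfies the conclusions of Proposition 2 with $B=T$, whatever the number of levels.*

*Proof.* By (4), $\eta\to0$, so $\mu\to1/(2v)$. Thus (H1) and (H2) hold, and only (H3) remains. In the scalar case we take $x>0$; the other side follows by reflection.

Let $\pi_0=\mathbb P(R\ge T)$ and $r_1=T+3\sqrt{\ln T}$. By (2) and (3), $\ln(1/\pi_0)\le CT^2$, and $W_y(x)/p_y\le e^{CT^2}$ for each cell with $R<T$. If $|x|\ge r_1$, these cells have total conditional probability at most $T^{-4}$. Data processing and (3) then give
$$\ln\frac1{\pi_0}-1\le d(x)\le\ln\frac1{\pi_0}+\ln(1+|x|)+C .$$
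Use the lower bound in (1) at a point of modulus $r_1$, and use the upper bound at $x$. We obtain
$$g(x)\le C+\ln(1+|x|)-\mu(|x|^2-r_1^2).$$
This is at most $-1$ for $|x|\ge r_1+1$. ∎

### B. Practical Implications

Consider a uniform quantizer with range $T=a\sqrt{\ln K}$ for a fixed $a>0$, and with $M\ge K$ in the polar case. By (4), its loss is polynomially small in $K$. Theorem 3 and Proposition 3 show that its optimal input also has $\Theta(\log K)$ mass points or rings. The small constellation is therefore not a by-product of optimizing the thresholds.

The SNR must be held fixed. If instead $K$ is fixed and $S\to\infty$, the optimized scalar capacity tends to $\ln K$, which forces at least $K$ mass points.

## V. Conclusion

At fixed SNR, the optimal constellation for an optimized scalar quantizer grows linearly in the number of bits. The same holds for the number of rings under polar quantization with uniform sectors and $b_1\ge b_2$, where rings are resolved to a width doubly exponentially small in $b_1$.

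We have not determined the leading constant, since the upper and lower bounds differ by a factor that depends on the SNR. The proofs give no practical estimate of the resolution at which the asymptotic regime begins. It also remains open whether the ring width in Theorem 1(b) can always be taken to be zero, and what happens when $b_1$ is much smaller than $b_2$.

## Appendix A: Proof of Lemma 1

Define
$$d_\infty(x)=D(\varphi(\cdot-x)\|\psi)=\frac n2\ln v+\frac{|x|^2-nS}{2v}.$$
We have $\mathsf C+I(X;Z|Y)=I(X;Z)=\int d_\infty\,dF-D(q\|\psi)$. The power constraint gives
$$I(X;Z|Y)+D(q\|\psi)\le\eta.\tag{7}$$

Under $G$, the variable $X-(S/v)Z$ is independent of $Z$ and has covariance $(S/v)I_n$. The maximum-entropy bound for $X-(S/v)\hat Z$ therefore yields
$$\mathsf C\ge\frac n2\ln\frac{nS}{nS/v+(S/v)^2\,\mathbb E_G|Z-\hat Z|^2}.$$
This and (7) prove (4).

Pinsker's inequality gives $\|q-\psi\|_1\le\sqrt{2\eta}$. The characteristic function of $F$ thus converges to that of $G$, which proves weak convergence.

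Let $d_q(x)=D(\varphi(\cdot-x)\|q)$. Then $d_q\ge d$ and $\int(d_q-d)\,dF=I(X;Z|Y)$. Also
$$\int|d_q-d_\infty|\,dF\le\int q\,|\ln(q/\psi)|\le D(q\|\psi)+\|q-\psi\|_1 .$$
So $\int|d-d_\infty|\,dF\le\eta+\sqrt{2\eta}$. On the support of $F$, (1) gives
$$d(x)-d_\infty(x)=-\eta+\Big(\mu-\frac1{2v}\Big)(|x|^2-nS).$$
By weak convergence, $\mathbb E\big||X|^2-nS\big|\ge c$. The first part of (5) follows.

The function $\ln q(z)+|z|^2/2$ is convex, so $\mathbb E\ln q(x+N)\ge\ln q(x)-n/2$. Hence $d(x)\le d_q(x)\le-\ln q(x)$. At a point $x$ of the support, (1) now gives
$$F(|X-x|\le1)\le Cq(x)\le Ce^{-\mu|x|^2}.$$
Summing over a maximal 1-separated subset of $\operatorname{supp}F\cap\{|x|\ge r\}$ proves the second part of (5). ∎

## Appendix B: Proofs of Lemmas 2 and 3

### Proof of Lemma 2

Fix a cell $y\subset U$. In the polar case, let $\mathbf e$ be the unit bisector of its sector, and let $\Omega=Z/|Z|$. In the scalar case, read $\mathbf e=\Omega=M=1$.

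Put $\xi=\langle X,\mathbf e\rangle$ and $f(r)=\mathbb E[\xi\mid R=r,Y=y]$. The conditional law of $(X,\Omega)$ is proportional to $e^{-|x|^2/2+r\langle x,\omega\rangle}\,dF(x)\,d\omega$. Therefore
$$f'(r)=\operatorname{Cov}\big(\xi,\langle X,\Omega\rangle\mid R=r,Y=y\big)\ge J_0/2\quad\text{on }I'.$$
Here the conditional variance of $\xi$ is at least $J_0$. Replacing $\mathbf e$ by $\Omega$ costs at most $J_0/2$, by the Cauchy–Schwarz inequality and $|\Omega-\mathbf e|\le\pi/M$.

Let $\bar\xi=\mathbb E[\xi\mid Y=y]$ and $H(t)=\mathbb E[\xi-\bar\xi;\,R\ge t,\,Y=y]$. Divide the right half of $I'$ into three equal parts. On the first or the last part, $f-\bar\xi$ has one sign and modulus at least $J_0\ell/24$. The corresponding piece of $y$ has probability at least $q_0\operatorname{vol}U'/(12M)$. At one endpoint $t$ of that part, therefore,
$$|H(t)|\ge c\,q_0J_0\,\ell\operatorname{vol}U'/M .$$

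Let $V$ be the indicator of $R\ge t$. Pinsker's inequality and then the Cauchy–Schwarz inequality give
$$p_y\,I(X;V\mid Y=y)\ge2p_y\operatorname{Var}\big(\mathbb E[V\mid X,Y]\,\big|\,Y=y\big)\ge\frac{2H(t)^2}{\mathbb E[|X|^2;\,Y=y]}.$$
By symmetry, all $M$ cells in $U$ contribute equally, and the denominator equals $\mathbb E[|X|^2;Z\in U]/M$. Summing proves the lemma. ∎

### Proof of Lemma 3

By weak convergence, $\int x^\alpha\varphi(z-x)\,dF(x)$ converges to its value under $G$, uniformly for $z$ in a compact set. Hence
$$q\ge c,\qquad J\ge c,\qquad\mathbb E[|X|^2\mid Z=z]\le C\qquad(|z|\le5).\tag{8}$$

(a) Delete any threshold. Some bin of the resulting quantizer meets $[1,2]$ in length at least $1/K$. If this bin has length at most $\frac12$, apply Lemma 2 with $I'=I$. Otherwise apply it to a subinterval of length $\frac12$ lying in $[\frac12,\frac52]$. In both cases, (8) shows that reinserting one threshold gains at least $cK^{-3}$.

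By optimality, every deletion must lose at least $cK^{-3}$. In particular, the thresholds are finite and distinct. Deleting $t_k$ loses at most the entropy of the indicator of $R\ge t_k$. So this event and its complement both have probability at least $cK^{-3}/\ln K$.

(b) By (5), $\mathbb P(|Z|\ge r)\le Ce^{-cr^2}$. Part (a) then gives $|t_k|\le CB$. By (2), (3) and (a), $d(x)\le CB^2+\ln(1+|x|)$. On the support we have $d(x)\ge\mu|x|^2-C$, so $|x|\le CB$.

(c) By (b), at least three indices $k$ satisfy $t_{k+1}-t_{k-1}\le CB/K$. Deleting such a $t_k$ creates cells of diameter at most $D=CB/K$, with total probability at most $CB^2/K$. On one of these cells, the conditional densities of $Z$ for two inputs in the support have ratio $e^{O(BD)}$. Bounding divergence by $\chi^2$-divergence, the information between $X$ and $Z$ given the cell is at most $CB^2D^2$. The deletion therefore loses an amount $\preceq K^{-3}$.

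Now insert a threshold in any bin. One of the three thresholds above is not an endpoint of that bin. Deleting it affects different cells, so the two changes in $I(X;Y)$ add. By optimality, the gain cannot exceed the loss. ∎

We record one consequence of (b). On any ball of radius $O(B)$ about the origin,
$$\ln q,\ \ln\psi\ \text{ and }\ \ln J\ \text{ are $CB$-Lipschitz.}\tag{9}$$
For $q$, this follows from $\nabla\ln q(z)=\mathbb E[X\mid Z=z]-z$. For $J$, the posterior laws at $z$ and $z'$ have density ratio between $e^{-CB|z-z'|}$ and $e^{CB|z-z'|}$. The same bounds then hold for the ratio of their variances in any direction.

## Appendix C: Proof of Proposition 1

Let $\delta=e^{-\sqrt B}$, and call a bin *wide* if its length exceeds $\delta$. Let $s$ be the smaller of $B$ and the infimum of $|R|$ over the wide bins. By (8) and Lemma 2, a wide bin meeting $\{|R|\le4\}$ would allow a gain of $c\delta^6$, contrary to Lemma 3(c). Hence $4\le s\le B$. Every cell that meets $\{|z|<s\}$ has diameter at most $2\delta$.

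Let $p^G$ be the distribution of $Y$ under $G$, and set
$$\epsilon=D(p\|p^G)+K^{-3},\qquad\sigma(z)=\sqrt{\epsilon\,(\psi(z)+\epsilon)},\qquad m=\lceil B^2\rceil .$$
By (4) and (6), $\epsilon\le1/K$. Divergence dominates squared Hellinger distance, so every union $U$ of cells satisfies
$$\big(\sqrt{Q(U)}-\sqrt{\Psi(U)}\big)^2\le\epsilon.\tag{10}$$

**Step 1: Local moments.** We claim that, for $|z|\le s-2/B$ and every multi-index with $|\alpha|\le m$,
$$\left|\int(x-z)^\alpha\varphi(x-z)\,d(F-G)(x)\right|\le B^{C(1+|\alpha|)}\sigma(z).\tag{11}$$
The integral is the derivative $\partial^\alpha\Phi(0)$ of
$$\Phi(\zeta)=\int e^{\langle\zeta,x-z\rangle}\varphi(x-z)\,d(F-G)(x)=e^{|\zeta|^2/2}(q-\psi)(z+\zeta).$$
Let $P$ be the Taylor polynomial of $\Phi$ of degree $m$. Since $e^{|u|}\varphi(u)$ is bounded, $|\Phi-P|\le C(2/B)^m\le K^{-10}$ on the cube $[-1/B,1/B]^n$.

Let $H$ be the maximum of $|P|$ on this cube. Markov's inequality for polynomials gives $|\partial^\alpha P|\le(Bm^2)^{|\alpha|}H$ there. It therefore suffices to prove $H\preceq\sigma(z)$, and we may assume $H\ge K^{-3}$.

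Take a subcube of side $1/(4Bm^2)$ that contains a maximum point. On it, $P$ has one sign and $|P|\ge H/2$. On its translate by $z$, the function $q-\psi$ has one sign and modulus at least $H/4$. This translate lies within radius $s$, so the union $U$ of the cells contained in it has volume $\succeq1$. By (9) and (10),
$$H\preceq|Q(U)-\Psi(U)|\le\epsilon+2\sqrt{\epsilon\Psi(U)}\le C\sigma(z).$$
This proves (11).

Under $G$, the posterior law of $X-z$ has mean $O(B)$ and covariance $(S/v)I_n$. Using (11) with $|\alpha|\le2$, we obtain a constant $C_1$ such that
$$\frac\psi2\le q\le2\psi\ \text{ and }\ J\ge\frac S{2v}\quad\text{wherever }|z|\le s-\frac2B\text{ and }\psi(z)\ge B^{C_1}\epsilon.\tag{12}$$

**Step 2: Cell sizes.** Call a bin, and each of its cells, *inner* if it lies in $\{|R|\le s-2/B\}$. Let the $k$-th inner bin have length $\Delta_k\le\delta$ and shell volume $V_k\le CB\Delta_k$. Let $\psi_k$ be the supremum of $\psi$ on its shell. We claim that
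$$V_k\Delta_k^2(\psi_k+\epsilon)\preceq\epsilon.\tag{13}$$
This is immediate if $\psi_k<2B^{C_1}\epsilon$. Otherwise (12) holds on the whole shell. Lemma 2 with $I'=I$ then gives a gain of at least $c\psi_kV_k\Delta_k^2/B^2$, and Lemma 3(c) proves (13).

Choose a point $z_y$ in each inner cell $y$. The diameter $D_y$ of the cell is at most $\Delta_k+CB/K$. By (13),
$$\sum_{y\text{ inner}}\operatorname{vol}(y)D_y^2\,\sigma(z_y)\preceq\epsilon\sum_k\Delta_k\sqrt{V_k}+K^{-2}\sqrt\epsilon\preceq\sqrt\delta\,\epsilon.\tag{14}$$
The last step uses $\sum_k\Delta_k\le2B$ and $\epsilon\ge K^{-3}$.

**Step 3: Comparison with the Gaussian input.** Define
$$\mathcal E_y(x)=W_y(x)\,D\big(P_{Z|X=x,Y=y}\,\big\|\,\Psi(\cdot\mid y)\big)\ge0 .$$
The chain rule gives $D(W(x)\|p^G)=d_\infty(x)-\sum_y\mathcal E_y(x)$. The integral of the left side is $\mathsf C+D(p\|p^G)$ under $F$, and it is at most $\mathsf C$ under $G$. Since $\int d_\infty\,dF\le\int d_\infty\,dG$, we obtain
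$$D(p\|p^G)\le\sum_y\int\mathcal E_y\,d(G-F).\tag{15}$$

Cells that are not inner lie in $\{|z|\ge s-3/B\}$. For these, discard the integral against $F$. Under $G$,
$$\int\mathcal E_y\,dG=\Psi(y)\,I(X;Z\mid Y=y)\le\int_yD(P_{X|Z=z}\|G)\,\psi(z)\,dz .$$
The last divergence is at most $C(1+|z|^2)$. These cells therefore contribute an amount $\preceq\psi(s)$ to (15).

Now let $y$ be inner. Write $u=x-z_y$, and let $\mathbb A$ denote the average over $z_y+\zeta\sim\Psi(\cdot\mid y)$. Put
$$\lambda=\langle u,\zeta\rangle-\frac{|\zeta|^2}2-\ln\frac{\psi(z_y+\zeta)}{\psi(z_y)},\qquad\Xi(u)=\mathbb A[\lambda e^\lambda]-\mathbb A[e^\lambda]\ln\mathbb A[e^\lambda].$$
Direct substitution gives
$$\mathcal E_y(x)=\frac{\Psi(y)}{\psi(z_y)}\,\varphi(u)\,\Xi(u),\qquad\frac{\Psi(y)}{\psi(z_y)}\le2\operatorname{vol}(y).$$

Let $\varrho=\delta^{-1/8}$, which exceeds every fixed power of $B$. For complex $u$ with all $|u_i|\le\varrho$, we have $|\lambda|\le C\varrho D_y=o(1)$. So $\Xi$ is holomorphic there. The terms of first order in $\lambda$ cancel, which gives $|\Xi|\le C\varrho^2D_y^2$. By Cauchy's estimate, the coefficient of $u^\alpha$ has modulus at most $C\varrho^{2-|\alpha|}D_y^2$.

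Let $\Xi_m$ be the Taylor polynomial of degree $m$. Summing (11) over $|\alpha|\le m$ gives
$$\left|\int\varphi(u)\,\Xi_m(u)\,d(G-F)\right|\preceq\varrho^2D_y^2\,\sigma(z_y).$$
The remainder satisfies $\varphi\,|\Xi-\Xi_m|\le K^{-10}$ on all of $\mathbb R^n$. For $|u|\le m$, it is bounded by $\sum_{|\alpha|>m}(m/\varrho)^{|\alpha|}$. For $|u|>m$, use $|\Xi|\le2|u|e^{|u|}$ and $|\Xi_m|\le C|u|^m$.

The inner cells have total volume $O(B^2)$, and $K^{-3}\le C\psi(s)$. Thus (14) and (15) give $\epsilon\preceq\psi(s)+\delta^{1/4}\epsilon$. Since $B^C\delta^{1/4}\to0$,
$$\epsilon\preceq\psi(s).\tag{16}$$

**Step 4: The first wide bin.** The hypothesis of (12) holds for all $|z|\le s-B^{-1/2}$. If $\psi(s)\ge K^{-1/2}$, this follows from $\epsilon\le1/K$. Otherwise $s\ge cB$, so $\psi(z)\ge e^{c\sqrt B}\psi(s)$, and it follows from (16). By (9),
$$q(z)\ge e^{-C\sqrt B}\psi(s),\qquad J(z)\ge e^{-C\sqrt B}\qquad(|z|\le s+B^{-1/2}).\tag{17}$$

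Suppose $s<B$. Then a wide bin begins at distance $s$ from the origin. By (10) and (16), its shell has probability $\preceq\psi(s)$. Apply Lemma 2 to its initial segment of length $\delta$. By (17), the gain is at least $e^{-C\sqrt B}\psi(s)$. Lemma 3(c) then gives $\psi(s)\le e^{C\sqrt B}K^{-3}$, that is,
$$s\ge B-CB^{-1/2}.$$
This proves the first assertion. With (9) and (17), it also gives
$$q(z)\ge e^{-C\sqrt B}K^{-3}\tag{18}$$
for $|z|\le B+B^{-1/2}$.

**Step 5: Beyond the edge.** We extend (18) to every bounded cell. Let $z$ lie in such a cell, with $r=|z|>B+B^{-1/2}$. In the scalar case, assume $z>0$ by reflection. By Lemma 3, $r\le CB$ and
$$K^{-3}\preceq\mathbb P(R\ge r)\le F(|X|>r)+\mathbb P(R\ge r,\ |X|\le r).$$
By (5) and (6), the first term on the right is at most $K^{-3}e^{-c\sqrt B}$, which is negligible.

For $|x|\le r\le r'$ and a unit vector $\omega$,
$$\varphi(r'\omega-x)\le\varphi(r\omega-x)\,e^{-(r'-r)^2/2}.$$
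In the polar case, symmetry and (9) give $q(r\omega)\le Cq(z)$ for every $\omega$. In both cases, the second term is therefore at most $CBq(z)$. So $q(z)\succeq K^{-3}$, as required.

Now (3), (18) and Lemma 3(a) give $d(x)\le3\ln K+C\sqrt B+\ln(1+|x|)$. By (5) and (6), $3\ln K\le\mu B^2+1$. Hence
$$g(x)\le C\sqrt B+\ln(1+|x|)-\mu(|x|^2-B^2),$$
which is at most $-1$ for $|x|\ge B+1$. ∎

## Appendix D: Proof of Proposition 2

Write a point of $\mathbb C^n$ as $x=u+jw$. Define the star-shaped domain
$$\mathcal D_n=\{|u|<B+h+2,\ |w|<1\}\ \cup\ \{|u|<B-2,\ |w|<B\}.$$

**Lemma 4.** *Under (H1) and (H2), $g$ extends holomorphically to $\mathcal D_n$, and $|g(x)|\le B^4e^{|w|^2/2}$ there.*

*Proof.* Each $W_y$ is entire, and
$$W_y(x)=W_y(u)\,e^{|w|^2/2-j\langle w,u\rangle}\chi_y,\qquad\chi_y=\mathbb E\big[e^{j\langle w,Z\rangle}\mid X=u,Y=y\big].$$
We first show that $|\chi_y|\ge1/(4B)$ on $\mathcal D_n$. Let $I$ be the bin of $y$, let $\mathbf e$ be as in Appendix B, and write $\langle x,\mathbf e\rangle=a+j\beta$. Define
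$$\Lambda(\zeta)=\int_Ir^{n-1}e^{-r^2/2+r\zeta}\,dr .$$
Let $\rho$ be the probability density on $I$ proportional to $r^{n-1}e^{-r^2/2+ra}$. Its characteristic function is $\hat\rho(\beta)=\Lambda(a+j\beta)/\Lambda(a)$.

Since $(-\ln\rho)''\ge1$, the Brascamp–Lieb inequality [14] gives $\operatorname{Var}\rho\le1$. If $|\beta|\le1$, or if $I$ has length at most $1/B$, then
$$|\hat\rho(\beta)|\ge1-\tfrac12\beta^2\operatorname{Var}\rho\ge\tfrac12 .$$

In the remaining case, $|a|<B-2$. By (H2), after a reflection if necessary, the left endpoint $t$ of $I$ is at least $B-\frac12$. Hence $-\rho'\ge\rho$ on $I$. We integrate by parts, as in Pólya's argument for monotone densities [13]:
$$\beta\int_I\rho(r)\sin\beta(r-t)\,dr\ge\int_I\rho(r)\big(1-\cos\beta(r-t)\big)\,dr .$$
By the Cauchy–Schwarz inequality, $|\hat\rho(\beta)|\ge(1+\beta^2)^{-1/2}$. In every case, then, $|\hat\rho(\beta)|\ge1/(2B)$.

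In the scalar case, $\chi_y=\hat\rho(\beta)$. In the polar case, integration over the sector gives
$$\chi_y=\frac{\int\Lambda(\langle x,\omega\rangle)\,d\omega}{\int\Lambda(\langle u,\omega\rangle)\,d\omega}.$$
By (H1), all the radial densities involved have first absolute moment at most $CB$. So $|\Lambda'(\zeta)|\le CB\Lambda(\operatorname{Re}\zeta)$ for $|\operatorname{Re}\zeta|\le2B$. Since $|\langle x,\omega-\mathbf e\rangle|\le CB/M$, we get $\chi_y=\hat\rho(\beta)+O(B^2/M)$. The bound $|\chi_y|\ge1/(4B)$ follows from $M\ge B^4$.

Thus $\ln W_y$ is holomorphic on $\mathcal D_n$. The derivative of $\chi_y$ along the path $u+jtw$, $0\le t\le1$, is at most $CB^2$ in modulus. Hence $|\ln W_y(x)-\ln W_y(u)|\le CB^3$, and
$$|d(x)|\le e^{|w|^2/2}\sum_yW_y(u)\left(\Big|\ln\frac{W_y(u)}{p_y}\Big|+CB^3\right)\le e^{|w|^2/2}\big(d(u)+2+CB^3\big).$$
By (1), $d(u)\le CB^2$. Extending $|x|^2$ as $\sum_ix_i^2$ completes the proof. ∎

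**Lemma 5.** *Let $f$ be holomorphic on $\mathcal D_1$, with $|f(\zeta)|\le B^5e^{(\operatorname{Im}\zeta)^2/2}$ and $|f(\pm(B+h))|\ge\frac12$. Then $f$ has at most $B^2/2+B^{1+o(1)}$ zeros in $[-B-h,B+h]$, counted with multiplicity.*

*Proof.* For real $|x|\le B+h$, let
$$\nu(x)=\max_{|\zeta-x|\le1/16}\frac{|f(\zeta)|}{2B^5}.$$
Hadamard's three-circle theorem, with radii $\frac1{16},\frac18,\frac14$, gives $\nu(x)\ge\nu(x')^2$ when $|x-x'|\le\frac1{16}$. Starting from $\pm(B+h)$, we obtain
$$-\ln\nu(x)\le\Gamma:=2^{16(h+5)}\ln(4B^5)=B^{o(1)}\qquad(B-4\le|x|\le B+h).$$
Apply Jensen's formula on the disc of radius $\frac12$ about a point attaining $\nu(x)$. It shows that at most $\Gamma$ zeros lie within $\frac1{16}$ of $x$. So only $B^{o(1)}$ of the zeros being counted have $|x|\ge B-4$.

Put $r=B-3$, and let $x_k$ be the real zeros with $|x_k|\le r-1$. Let $\zeta_0$ attain $\nu(r-1)$, and put $D=r^2-|\zeta_0|^2$, so that $D\ge r$. On the circle $|\zeta|=r$, the function $(\operatorname{Im}\zeta)^2/2$ equals the harmonic function $(r^2-\operatorname{Re}\zeta^2)/4$. The Poisson–Jensen formula therefore gives
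$$\sum_k\ln\left|\frac{r^2-\bar\zeta_0x_k}{r(\zeta_0-x_k)}\right|\le\Gamma+\frac{D+1}4 .$$
Use $\ln t\ge(1-t^{-2})/2$, together with
$$|r^2-\bar\zeta_0x|^2-r^2|\zeta_0-x|^2=D(r^2-x^2),\qquad|r^2-\bar\zeta_0x|\le r(r-x+2).$$
The result is
$$\sum_k\gamma(x_k)\le\frac{r^2}2+2r(\Gamma+1),\qquad\gamma(x)=\frac{r^2-x^2}{(r-x+2)^2}.$$
The same argument at the other end gives this bound for $\sum_k\gamma(-x_k)$.

It remains to show that $\frac12(\gamma(x)+\gamma(-x))\ge1-C/r$ for $|x|\le r-1$. If $r-|x|\le r/18$, then $\gamma(|x|)\ge r/(9(r-|x|))\ge2$. Otherwise
$$\sqrt{\gamma(x)\gamma(-x)}=\frac{r^2-x^2}{(r+2)^2-x^2}\ge1-\frac Cr.\qquad∎$$

**Points on a line.** For a unit vector $\mathbf e$, the function $f(\zeta)=g(\zeta\mathbf e)$ satisfies the hypotheses of Lemma 5, by Lemma 4 and (H3). Since $f\le0$ on the real axis, each real zero has multiplicity at least two. By (H3), all real zeros lie in $[-B-h,B+h]$. This proves the scalar bound. In the polar case, $M$ is even and $F$ is symmetric, so $f$ is even. This proves the bound for each ray.

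**The number of rings.** Fix $0\le r\le B+h$. By Lemma 4, the function $\theta\mapsto g(r\cos\theta,r\sin\theta)$ is holomorphic and bounded by $2B^4$ for $|\operatorname{Im}\theta|\le1/(2B)$. It has period $2\pi/M$. Shifting the contour bounds its Fourier coefficient at frequency $kM$ by $2B^4e^{-|k|M/(2B)}$. Its oscillation over real $\theta$ is therefore at most
$$\tau=B^5e^{-M/(2B)}.$$

Fix one direction $\mathbf e$, with $f$ as above. Every amplitude in the support lies in the open symmetric set
$$\mathcal A=\{a\in\mathbb R:f(a)>-2\tau\}\subset(-B-h,B+h).$$
The endpoints of its components are zeros of $f+2\tau$, and an endpoint shared by two components is a multiple zero. By Lemma 5, $\mathcal A$ has at most $B^2/4+B^{1+o(1)}$ components. By symmetry, at most $B^2/8+B^{1+o(1)}$ of them meet $[0,\infty)$.

**The width of a ring.** Suppose a component of $\mathcal A$ has length $\ell$. Let $P$ be the Chebyshev polynomial of degree $m=\lceil B^2\rceil$, rescaled to that component. Since $|f|\le2\tau$ there, $f+3\tau P$ has at least $m$ zeros in it.

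On $\mathcal D_1$ we have $|P|\le(20B/\ell)^m$. If $3\tau(20B/\ell)^m\le\frac12$, then $f+3\tau P$ satisfies the hypotheses of Lemma 5. This would give $m\le B^2/2+B^{1+o(1)}$, which is false. Therefore
$$\ell\le20B\,(6\tau)^{1/m}\le e^{-M/(5B^3)},$$
where the last step uses $M\ge B^4$. ∎
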